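# Attainable Robustness of Neural Networks: Adversarial Bit Flips versus Feature Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier stabilization makes a single neuron with binary inputs harder to evade, but says little about the network around it. We determine when an entire classifier on $n$ independent, boundedly biased bits can be replaced by one that withstands $\Omega(\sqrt n)$ adversarial flips, the largest order possible. The least error attainable against $\rho\sqrt n$ adaptively chosen flips equals the Bayes error after deleting the worst *fixed* set of $\delta n$ features, in the limit where $n\to\infty$ and then $\rho,\delta\to0$. For a fixed additive error one may take $\rho=2^{-O(1/\delta)}$, and this dependence is optimal. As a consequence we characterize, up to approximation, the dense subsets of the hypercube whose vertex boundary is within a constant factor of Harper's minimum. We also determine the cost of stabilizing a black box. If robustness to $R$ flips is attainable on uniform inputs, then attaining robustness to $r\le R/2$ flips takes $\exp(\min\{r,n/R^2\})$ queries in the worst case, up to an $O(\log n)$ factor in the exponent.

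## 1. Introduction

Detectors of malware and abusive text often read binary features, and an attacker who can change a few of them can often evade detection. Raviv, Kelley, Guo and Vorobeychik (2021) proposed to repair such a model after training. Their *Fourier stabilization* computes new weights for a neuron from its Fourier coefficients. Their guarantees concern one neuron on uniform inputs. Networks are handled by heuristics, and non-uniform inputs are left open. The question behind that work is which trained networks can be made robust, at what loss of accuracy, and with how much access to the model.

Several parts of this picture are known. Concentration of measure rules out radii much larger than $\sqrt n$ (Diochnos et al., 2018). The best possible adversarial error is the value of a transport problem between the classes (Bhagoji et al., 2019; Pydi & Jog, 2020), but this problem has $2^n$ points and does not indicate which classifiers have a small value. For Euclidean perturbations, stability under random noise gives robustness through smoothing (Cohen et al., 2019), and robust classifiers can be learned efficiently from Gaussian inputs (Lange et al., 2026). For bit flips the corresponding certificates are much weaker. For example, randomized ablation certifies radius $r$ only by hiding all but an $O(1/r)$ fraction of the features (Levine & Feizi, 2020).

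We show that tolerating the loss of a *small* fraction of the features is enough. Let $\mathrm{Opt}_r$ be the least error of any classifier against an attacker who sees the input and flips $r$ bits. Let $\mathrm{Del}_m$ be the Bayes error when the most damaging set of $m$ features, chosen in advance, is hidden. We prove that

$$
\lim_{\rho\downarrow0}\ \limsup_{n\to\infty}\ \mathrm{Opt}_{\rho\sqrt n}\;=\;\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \mathrm{Del}_{\delta n}. \tag{1}
$$

Nothing is assumed about the size, depth or weights of the network, and the labels may be noisy. In particular, if no fixed one percent of the features is essential, then some classifier keeps almost all the accuracy under $\Omega(\sqrt n)$ worst-case flips.

This also gives a structure theorem in discrete isoperimetry. Friedgut (1998) described the dense subsets of the cube whose edge boundary is within a constant factor of the minimum. For the vertex boundary, the results we know treat sets very near the minimum (Keevash & Long, 2018; Przykucki & Roberts, 2018) or halfspaces (Keller & Klein, 2017). We obtain a necessary and sufficient Fourier condition in the constant-factor range.

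**Our contribution.** Section 2 defines the two risks and recalls the Fourier analysis we need. Section 3.1 extends stabilization from linear functions to arbitrary ones, using the gradient-flow method of Ferreira Pinto (2024) and Fei & Ferreira Pinto (2025). Section 3.2 contains the main result, Theorem 2, which is a non-asymptotic form of (1). The isoperimetric characterization and the sharpness of the radius follow it.

Section 4 asks how many queries are needed to evaluate a stabilized network. Lange et al. (2023) proved a lower bound for filters whose output must be Lipschitz everywhere and must reproduce every Lipschitz input exactly. Our lower bound applies to any defense that merely beats guessing on attacked uniform inputs, and it matches the upper bounds up to a logarithm in the exponent. Section 5 discusses limitations and open questions.

## 2. Preliminaries

Inputs $x\in\{\pm1\}^n$ are drawn from a product distribution $\mu$ in which each bit takes each value with probability at least $\lambda>0$. Norms and inner products of functions are taken under $\mu$. We write $\operatorname{dist}$ for Hamming distance and set $\operatorname{sign}(0)=1$. A function is *$\tau$-Lipschitz* if flipping one bit changes it by at most $\tau$. We use the following standard consequence of concentration.

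**Lemma 1.** *In a product space with at most $m$ coordinates, one of any two sets $A,B$ at distance at least $2r$ has probability at most $e^{-2r^2/m}$.*

*Proof.* Assume both are nonempty and let $u=\operatorname{dist}(\cdot,A)$. If $\mathbb Eu\ge r$, then $u\le\mathbb Eu-r$ on $A$. Otherwise $u\ge\mathbb Eu+r$ on $B$. Each deviation has probability at most $e^{-2r^2/m}$ by McDiarmid's inequality (McDiarmid, 1989). ∎

### 2.1 Definitions of Robustness

A *task* is a random pair $(x,y)$ with $x\sim\mu$ and $y\in\{\pm1\}$. It is described by $h(x)=\mathbb E[y\mid x]$. To stabilize a trained network we take $y$ to be its output, so that $h$ is the Boolean function it computes. The *adversarial risk* of $g:\{\pm1\}^n\to\{\pm1\}$ and its optimum are

$$
\mathrm{Risk}_r(g)=\Pr\big[\exists x':\ \operatorname{dist}(x,x')\le r,\ g(x')\ne y\big],\qquad \mathrm{Opt}_r=\min_g\mathrm{Risk}_r(g).
$$

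Risk at most $\epsilon$ implies accuracy at least $1-\epsilon$. It also implies that the average distance to the other predicted class, which is the notion of robustness used by Raviv et al., is at least $(1-\epsilon)r$.

For an integer $r$, the *cores* $A_+,A_-$ of $g$ are the sets of points on whose radius-$r$ ball $g$ is constantly $+1$, respectively $-1$. Thus $\mathrm{Risk}_r(g)=\Pr[x\notin A_y]$, and the cores are at distance more than $2r$. Labelling each point of $\mathbb R^n$ by the nearer core extends the guarantee to all real perturbations of $\ell_1$-norm at most $2r$.

For $J\subseteq[n]$, let $E_Jf$ be the average of $f$ over the coordinates in $J$. The least error of a predictor that does not read $x_J$ is $\frac12(1-\|E_Jh\|_1)$. The *deletion risk* is

$$
\mathrm{Del}_m=\max_{|J|\le m}\tfrac12\big(1-\|E_Jh\|_1\big).
$$

Here $J$ does not depend on the input, and the predictor knows $J$.

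### 2.2 Fourier Analysis on Product Distributions

Let $\xi_i=(x_i-\mathbb Ex_i)/2$ and $v_i=\mathbb E\xi_i^2\in[\lambda/2,1/4]$. Let $D_if$ be the value of $f$ at $x_i=1$ minus its value at $x_i=-1$. Then

$$
E_{\{i\}}(\xi_if)=v_iD_if. \tag{2}
$$

The products $\prod_{i\in S}\xi_i/\sqrt{v_i}$ form an orthonormal basis, and $\hat f(S)$ denotes the coefficients of $f$ in it. We write $f^{\le d}$ for the part with $|S|\le d$, and $W^{>d}(f)=\sum_{|S|>d}\hat f(S)^2$. The *influence* of a set $J$ is

$$
\mathrm{Inf}_J(f)=\|f-E_Jf\|_2^2=\sum_{S\cap J\ne\varnothing}\hat f(S)^2 .
$$

It is subadditive in $J$. For single coordinates, $\mathrm{Inf}_i(f)=v_i\|D_if\|_2^2$ and $\sum_i\mathrm{Inf}_i(f)=\sum_S|S|\hat f(S)^2$. If $h$ is Boolean, the inequalities $1-|a|\le1-a^2\le2(1-|a|)$ for $|a|\le1$ give

$$
\tfrac14\max_{|J|\le m}\mathrm{Inf}_J(h)\ \le\ \mathrm{Del}_m\ \le\ \tfrac12\max_{|J|\le m}\mathrm{Inf}_J(h). \tag{3}
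$$

We use four known facts. The first three are in O'Donnell (2014). The last three concern uniform inputs, and $C$ is an absolute constant.

- *Hypercontractivity* (Thm. 10.21). If $f$ has degree at most $d$, then $\mathbb Ef^4\le(9/\lambda)^d(\mathbb Ef^2)^2$.
- *Small-set expansion* (Sec. 9.5). Let $A$ have measure $p$, and obtain $z$ from $x$ by flipping each bit independently with probability $\delta\le1/2$. Then $\Pr[x,z\in A]\le p^{1/(1-\delta)}$.
- *Peres's theorem* (Sec. 5.5, with Prop. 3.3). Every Boolean function $h$ of $t$ sign neurons satisfies $W^{>d}(h)\le Ct/\sqrt d$.
- *Vertex isoperimetry* (Harper, 1966; see Christofides et al., 2012). Let $g$ be Boolean on $\{\pm1\}^m$, and let $\partial g$ be the set of points that have a neighbor with the other label. Then the less frequent label has probability at most $C\sqrt m\,\Pr[x\in\partial g]$.

## 3. Increasing Robustness of Entire Networks

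We treat the network as a single function and allow any classifier to replace it.

> **The Stabilization Problem**
>
> **Input:** A task $h:\{\pm1\}^n\to[-1,1]$ and a radius $r$.
>
> **Variable:** A classifier $g:\{\pm1\}^n\to\{\pm1\}$.
>
> **Objective:** Minimize $\mathrm{Risk}_r(g)$.

Our solution has three steps. Deleting a suitable set of features leaves a function close to a low-degree polynomial with small influences. We then replace this polynomial by a nearby function that is Lipschitz on every edge of the cube. Finally we apply a threshold. We begin with the middle step.

### 3.1 Stabilization of Arbitrary Functions

Define the *excess energy* of $f$ at level $\tau$ by

$$
\mathcal E_\tau(f)=\sum_{i=1}^nv_i\,\mathbb E\big(|D_if|-\tau\big)_+^2 .
$$

The next theorem is a Lipschitz counterpart of the directed Poincaré inequality of Fei & Ferreira Pinto (2025), which bounds the distance to monotone functions. Our proof adapts their method.

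**Theorem 1.** *For every $f:\{\pm1\}^n\to\mathbb R$ and $\tau\ge0$, there is a $\tau$-Lipschitz function $F$ with $\|f-F\|_2^2\le\mathcal E_\tau(f)$.*

*Proof.* Let $\psi(s)=\operatorname{sign}(s)(|s|-\tau)_+$. This function is nondecreasing and Lipschitz, and $(\psi^2)'=2\psi$. Define

$$
L_iu=\xi_i\,\psi(D_iu),\qquad Lu=\sum_iL_iu .
$$

Since $D_iu$ does not depend on $x_i$, we have $\sum_i\|L_iu\|_2^2=\mathcal E_\tau(u)$.

Let $i\ne j$ and fix all other coordinates. Then $\xi_j\psi(D_iu)$ depends only on $x_j$, and $\xi_i\psi(D_ju)$ depends only on $x_i$. Independence and (2) give

$$
\langle L_iu,L_ju\rangle=v_iv_j\,\mathbb E\big[D_j\psi(D_iu)\cdot D_i\psi(D_ju)\big].
$$

As $\psi$ is nondecreasing, each factor either vanishes or has the sign of $D_iD_ju=D_jD_iu$. The inner product is therefore nonnegative, and

$$
\|Lu\|_2^2\ge\mathcal E_\tau(u). \tag{4}
$$

Let $u_t$ solve $\dot u_t=-Lu_t$ with $u_0=f$. The solution exists for all $t\ge0$, because $L$ is a Lipschitz map of a finite-dimensional space. By (2),

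$$
\frac{d}{dt}\mathcal E_\tau(u_t)=2\sum_iv_i\,\mathbb E\big[\psi(D_iu_t)\,D_i\dot u_t\big]=2\langle Lu_t,\dot u_t\rangle=-2\|Lu_t\|_2^2 .
$$

With (4), this shows that $\mathcal E_\tau(u_t)\to0$. While the energy is positive, it also shows that

$$
\frac d{dt}\sqrt{\mathcal E_\tau(u_t)}=-\frac{\|Lu_t\|_2^2}{\sqrt{\mathcal E_\tau(u_t)}}\le-\|\dot u_t\|_2 .
$$

If the energy reaches zero, the solution is constant from then on. Hence the trajectory has length at most $\sqrt{\mathcal E_\tau(f)}$. It converges to a function $F$ with $\mathcal E_\tau(F)=0$, which means that $F$ is $\tau$-Lipschitz. ∎

For uniform inputs and $f=\sum_iw_ix_i$, this flow clips each weight to $[-\tau/2,\tau/2]$. For small $\tau$ it returns a multiple of $(\operatorname{sign}w_i)_i$ on the nonzero weights, which is the $\ell_1$ stabilization of Raviv et al.

### 3.2 Bounding the Loss in Accuracy

In Theorem 1 the costs of the coordinates add in squares. This is why the next bound has no factor depending on $n$.

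**Lemma 2.** *Let $Q$ have degree at most $d$, where $d\ge1$. If $\|Q\|_2\le1$ and $\mathrm{Inf}_i(Q)\le\iota$ for all $i$, then $\mathcal E_\tau(Q)\le(9/\lambda)^d\,d\iota/\tau^2$ for every $\tau>0$.*

*Proof.* Use $(|s|-\tau)_+\le s^2/(4\tau)$, and apply hypercontractivity to $D_iQ$, which has degree at most $d-1$. This gives

$$
\mathcal E_\tau(Q)\le\sum_i\frac{v_i\,\mathbb E(D_iQ)^4}{16\tau^2}\le\frac{(9/\lambda)^{d-1}}{16\tau^2}\sum_i\frac{\mathrm{Inf}_i(Q)^2}{v_i}.
$$

The claim follows from $v_i\ge\lambda/2$ and $\sum_i\mathrm{Inf}_i(Q)\le d$. ∎

Every task is close to such a polynomial once suitable features are deleted. We find them by an energy argument of the kind used in regularity lemmas.

**Lemma 3.** *Let $T,d$ be positive integers and $T\le m\le n$. Suppose that*

$$
d\ge2Tn/m\qquad\text{or}\qquad W^{>d}(h)\le1/T. \tag{5}
$$

*Then there are a set $J$ with $|J|\le m$ and a polynomial $Q$ of degree at most $d$ such that*

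$$
\|Q\|_2\le1,\qquad\max_i\mathrm{Inf}_i(Q)\le2dT/m,\qquad\|E_Jh-Q\|_2^2\le3/T .
$$

*Proof.* Let $k=\lfloor m/T\rfloor\ge m/(2T)$, and start with $J=\varnothing$. As long as some $K$ with $|K|\le k$ has $\mathrm{Inf}_K(E_Jh)>1/T$, add $K$ to $J$. Each addition lowers $\|E_Jh\|_2^2\in[0,1]$ by more than $1/T$. There are thus fewer than $T$ additions, and $|J|\le m$. The final function $f=E_Jh$ satisfies

$$
\mathrm{Inf}_K(f)\le1/T\quad\text{whenever }|K|\le k. \tag{6}
$$

Form a random set $K$ from $k$ independent uniform elements of $[n]$. It meets any given set of size at least $n/k$ with probability at least $1-e^{-1}>1/2$. Taking the expectation of $\mathrm{Inf}_K(f)$ gives

$$
W^{>d}(f)\le2\max_{|K|\le k}\mathrm{Inf}_K(f)\qquad\text{if }d\ge n/k. \tag{7}
$$

So the first alternative in (5) implies $W^{>d}(f)\le2/T$. The second implies it too, since each $\hat f(S)$ is either $0$ or $\hat h(S)$.

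Now let $K$ consist of the $k$ most influential coordinates of $f^{\le d}$, and put $Q=E_Kf^{\le d}$. Then $\|Q\|_2\le1$. The influences of $f^{\le d}$ sum to at most $d$, so those of $Q$ are at most $d/k\le2dT/m$. Finally, (6) gives

$$
\|f-Q\|_2^2\le W^{>d}(f)+\mathrm{Inf}_K(f)\le3/T.\qquad∎
$$

The last step uses a random threshold, as in Kalai et al. (2008).

**Lemma 4.** *If $|J|\le m$ and $F$ is $\tau$-Lipschitz, then for every $\epsilon>0$ and $r\ge0$,*

$$
\mathrm{Opt}_r\le\mathrm{Del}_m+\frac\epsilon2+\frac{\|E_Jh-F\|_1+\tau r}{\epsilon}.
$$

*Proof.* Let $f=E_Jh$ and let $\theta$ be uniform in $[-\epsilon,\epsilon]$. The predictor $b_\theta=\operatorname{sign}(f-\theta)$ does not read $x_J$, and it differs from $\operatorname{sign}f$ only where $|f|\le|\theta|$. Hence, for each $\theta$,

$$
\mathbb E[y\,b_\theta]=\mathbb E[f\,b_\theta]\ge\|f\|_1-2|\theta| .
$$

Its error, averaged over $\theta$, is therefore at most $\mathrm{Del}_m+\epsilon/2$.

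Let $g_\theta=\operatorname{sign}(F-\theta)$. If $|f(x)-\theta|>|f(x)-F(x)|+\tau r$, then $g_\theta$ equals $b_\theta(x)$ on the whole ball of radius $r$ around $x$. This condition fails with probability at most $(\|f-F\|_1+\tau r)/\epsilon$ over $x$ and $\theta$. Adding the two bounds controls the average of $\mathrm{Risk}_r(g_\theta)$, and hence its minimum. ∎

**Theorem 2 (main result).** *Consider any task, and let $1\le m\le n$.*

**A.** *Let $0<\epsilon\le1/2$ and $T=\lceil64/\epsilon^4\rceil$. Let $d$ be any positive integer satisfying (5); the choice $d=\lceil2Tn/m\rceil$ is always allowed. Then*

$$
\mathrm{Opt}_r\le\mathrm{Del}_m+\epsilon\qquad\text{for all }0\le r\le\frac{(\lambda/9)^{d/2}}{2d\,T^{3/2}}\,\sqrt m .
$$

**B.** *For every integer $r\ge0$,*

$$
\mathrm{Opt}_r\ge\mathrm{Del}_m-e^{-2r^2/m}.
$$

*Proof.* **A.** If $m<T$, then $r<1$, and $\mathrm{Opt}_r=\mathrm{Del}_0\le\mathrm{Del}_m$. Otherwise take $J$ and $Q$ from Lemma 3, and set

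$$
\tau=2dT(9/\lambda)^{d/2}/\sqrt m .
$$

Lemma 2 gives $\mathcal E_\tau(Q)\le1/T$. By Theorem 1, some $\tau$-Lipschitz $F$ has $\|Q-F\|_2\le T^{-1/2}$. Therefore

$$
\|E_Jh-F\|_1\le(\sqrt3+1)T^{-1/2}\le3T^{-1/2}.
$$

The restriction on $r$ says that $\tau r\le T^{-1/2}$. Lemma 4 now yields

$$
\mathrm{Opt}_r\le\mathrm{Del}_m+\frac\epsilon2+\frac4{\epsilon\sqrt T}\le\mathrm{Del}_m+\epsilon .
$$

**B.** Let $A_\pm$ be the cores of an optimal classifier, and let $|J|\le m$. Given the bits outside $J$, predict the label whose core has the larger conditional probability, breaking ties arbitrarily. By Lemma 1, the other core has conditional probability at most $e^{-2r^2/m}$. The prediction is correct whenever $x$ lies in $A_y$ and outside that other core. Its error is thus at most $\mathrm{Opt}_r+e^{-2r^2/m}$. ∎

**Corollary 1.** *Identity (1) holds for every sequence of tasks with a common $\lambda>0$.*

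*Proof.* Fix $\delta$ and $\epsilon$. Part A with $m=\delta n$ gives a $\rho>0$, independent of $n$, such that $\mathrm{Opt}_{\rho\sqrt n}\le\mathrm{Del}_{\delta n}+\epsilon$ for all large $n$. This proves one inequality. For fixed $\rho$, part B gives

$$
\limsup_n\mathrm{Opt}_{\rho\sqrt n}\ge\limsup_n\mathrm{Del}_{\delta n}-e^{-2\rho^2/\delta}.
$$

Letting $\delta\downarrow0$ and then $\rho\downarrow0$ proves the other. ∎

The second alternative in (5) covers smaller radii as well. Suppose that the inputs are uniform and the first layer consists of $t$ sign neurons, with arbitrary layers above it. Peres's theorem allows $d=O(t^2T^2)$. For *every* $1\le m\le n$ we then get

$$
\mathrm{Opt}_{c_1\sqrt m}-\epsilon\ \le\ \mathrm{Del}_m\ \le\ \mathrm{Opt}_{c_2\sqrt m}+\epsilon,
$$

where $c_1>0$ depends only on $t$ and $\epsilon$, and $c_2$ only on $\epsilon$.

We next give the isoperimetric form of the result. By Harper's theorem, $1/\sqrt n$ is the least possible order of the vertex boundary of a roughly balanced Boolean function.

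**Corollary 2.** *For Boolean functions $h_n$ on uniform inputs, the following are equivalent.*

1. $\lim_{\rho\downarrow0}\limsup_n\mathrm{Opt}_{\rho\sqrt n}=0$.
2. $\lim_{\delta\downarrow0}\limsup_n\max_{|J|\le\delta n}\sum_{S\cap J\ne\varnothing}\hat h_n(S)^2=0$.
3. *For every $\epsilon>0$ there is a $K$ such that, for all large $n$, some Boolean $g$ satisfies $\Pr[g\ne h_n]\le\epsilon$ and $\Pr[x\in\partial g]\le K/\sqrt n$.*

*If each $h_n$ is invariant under a transitive group of coordinate permutations, these conditions are also equivalent to noise stability, that is, to $\lim_{d\to\infty}\limsup_nW^{>d}(h_n)=0$.*

*Proof.* Conditions 1 and 2 are equivalent by (1) and (3).

Assume condition 1. For some $\rho>0$ and all large $n$, there is a classifier with risk at most $\epsilon$ at radius $r=\lfloor\rho\sqrt n\rfloor$. Let $A_\pm$ be its cores. For $0\le j\le2r$, let $g_j(x)=1$ exactly when $\operatorname{dist}(x,A_+)\le j$. Each $g_j$ equals $\pm1$ on $A_\pm$, so $\Pr[g_j\ne h_n]\le\epsilon$. Points of $\partial g_j$ are at distance $j$ or $j+1$ from $A_+$. Hence some $\partial g_j$ has measure at most $2/(2r+1)$, which proves condition 3.

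Assume condition 3, and let $|J|\le\delta n$. On each subcube with free coordinates $J$, predict the more frequent value of $g$. Vertex isoperimetry within each subcube gives $\mathrm{Del}_{\delta n}\le\epsilon+CK\sqrt\delta$. Condition 2 follows from (3).

Finally, condition 2 implies noise stability by (7), whose proof applies to any function. Under a transitive group the influences of $h_n^{\le d}$ are equal, and hence at most $d/n$. Therefore

$$
\mathrm{Inf}_J(h_n)\le W^{>d}(h_n)+d|J|/n, \tag{8}
$$

which gives the converse. ∎

For fixed $\epsilon$ and $\lambda$, Theorem 2 turns tolerance to $\delta n$ deletions into robustness at radius $2^{-O(1/\delta)}\sqrt n$. The exponential dependence is necessary, as we prove in Appendix A.

**Proposition 1.** *For every $0<\epsilon<1/2$ there is a $c>0$ with the following property. For $0<\delta\le c$ and all large $n$, some Boolean function on uniform inputs has $\mathrm{Del}_{\delta n}\le\epsilon$, and yet $\mathrm{Opt}_r\ge\frac12-\epsilon$ at $r=e^{-c/\delta}\sqrt n$.*

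## 4. Stabilization of Black-Box Networks

We now ask how much access to a network is needed to evaluate a robust replacement. In this section $\mu$ is uniform and $h$ is Boolean.

> **The Black-Box Stabilization Problem**
>
> **Input:** A possibly attacked point $x'$, a random seed $\omega$, and query access to $h$.
>
> **Output:** A label $g_\omega(x')$.
>
> **Objective:** Minimize $\mathbb E_\omega\mathrm{Risk}_r(g_\omega)$.
>
> **Constraint:** At most $q$ adaptive queries, including any preprocessing.

We call such an algorithm a *$q$-query stabilizer*. Its running time is unrestricted.

The lower bound uses random Hamming balls, in the spirit of the random DNF of Talagrand (1996) and the random polytope of Nazarov (2003). Given a list of balls, the *address* of a point is the index of the first ball containing it, if there is one. A point is *$R$-safe* if it has an address and all points within distance $R$ have the same address. The next two lemmas are proved in Appendix A.

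**Lemma 5.** *For every $0<\eta<1/2$ there is a $\beta\in(0,1/12]$ such that the following holds for all integers $1\le R\le\beta\sqrt n$. A ball of radius $\lfloor n/2-\beta n/R\rfloor$ has measure $p\le e^{-2\beta^2n/R^2}$. If $M=\lceil\ln(2/\eta)/p\rceil$ such balls have independent uniform centers, then each point is $R$-safe with probability at least $1-\eta$.*

**Lemma 6.** *A ball of measure $p$ with a uniform center contains two given points at distance $k$ with probability at most $2p^{1+k/(2n)}$.*

**Theorem 3.** *For every $0<\epsilon\le1/10$ there is a $c>0$ such that the following hold for all integers with $1/c\le r\le R/2$ and $R\le c\sqrt n$.*

**A.** *Some stabilizer with $q\le n^{\min\{r,\,n/R^2\}/c}$ satisfies $\mathbb E_\omega\mathrm{Risk}_r(g_\omega)\le2\,\mathrm{Opt}_R+\epsilon$ for every $h$.*

**B.** *For every stabilizer with*

$$
q\le c\Big(1+\frac{cn}{rR^2}\Big)^{r/4},
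$$

*there is an $h$ with $\mathrm{Opt}_R\le\epsilon$ and $\mathbb E_\omega\mathrm{Risk}_r(g_\omega)\ge\frac12-\epsilon$.*

Part A follows from known techniques and is proved in Appendix A. For part B, we give each ball a secret pattern on $r$ bits that switches it off, much like a backdoor trigger (Goldwasser et al., 2022). To undo the trigger blindly, a query must flip many bits, and it then falls outside the ball.

*Proof of part B.* **Construction.** Let $\eta=\epsilon^2/8$, and take random balls $B_1,\dots,B_M$ from Lemma 5. For each $j$, independently draw a uniform sign $\sigma_j$, a uniform $r$-element set $S_j\subseteq[n]$, and a uniform pattern $a_j\in\{\pm1\}^{S_j}$. Say that $j$ *fires* at $z$ if $z\in B_j$ and $z$ differs from $a_j$ in more than $r/4$ coordinates of $S_j$. Let $h(z)=\sigma_j$ for the first $j$ that fires, and $h(z)=1$ if none does.

Consider the classifier that outputs $\sigma_j$ on points with address $j$. It is robustly correct at radius $R$ at every $R$-safe point whose address fires. By Hoeffding's inequality, the address fails to fire with probability at most $e^{-r/8}$, which is at most $\eta$ for small $c$. Hence

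$$
\mathbb E_h\mathrm{Opt}_R\le2\eta,\qquad\Pr[\text{no index fires at }x]\le2\eta. \tag{9}
$$

**Attack.** Let $x^{(j)}$ be $x$ with the coordinates in $S_j$ overwritten by $a_j$. The attacker submits $x^{(j)}$, where $j$ is the first index that fires at $x$.

Fix the seed. Let $h_{-j}$ be defined like $h$, with index $j$ omitted. By *run $j$* we mean the execution of the stabilizer on input $x^{(j)}$ with oracle $h_{-j}$. Let $H_j$ be the event that $x\in B_j$ and run $j$ queries a point at which $j$ fires.

If $j$ is the first index to fire at $x$ and $H_j$ fails, then the actual execution coincides with run $j$. The sign $\sigma_j$ is independent of the pair consisting of the first firing index and the output of run $j$. Thus, given that $j$ fires first, run $j$ misses the true label $\sigma_j$ with probability $1/2$. With (9),

$$
\Pr[\text{the attack succeeds}]\ge\tfrac12-\eta-\sum_j\Pr[H_j]. \tag{10}
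$$

**Bounding $\Pr[H_j]$.** Given $S_j$, the point $x^{(j)}$ is uniform. So $S_j$ remains uniform after conditioning on $x^{(j)}$ and $h_{-j}$, and this conditioning determines the queries of run $j$.

Consider one query $z$. Let $k=\operatorname{dist}(z,x^{(j)})$ and $w=\min\{1,16k/n\}$. For $j$ to fire at $z$, more than $r/4$ elements of $S_j$ must lie among the $k$ coordinates where $z$ and $x^{(j)}$ differ. A union bound shows that this has probability at most

$$
\min\{1,\,2^r(k/n)^{r/4}\}=w^{r/4}.
$$

Now condition also on $S_j$ and $x$. The center of $B_j$ is still uniform, and $\operatorname{dist}(x,z)\ge k-r$. Put $\Lambda=2\beta^2n/R^2$, so that $p\le e^{-\Lambda}$ and $e^{\Lambda r/(2n)}\le2$. By Lemma 6,

$$
\Pr[x,z\in B_j]\le2p\,e^{-\Lambda(k-r)/(2n)}\le4p\,e^{-\Lambda w/32}.
$$

For $0\le w\le1$ we have

$$
w^{r/4}e^{-\Lambda w/32}=\big(we^{-\Lambda w/(8r)}\big)^{r/4}\le\Big(\frac w{1+\Lambda w/(8r)}\Big)^{r/4}\le\Big(1+\frac\Lambda{8r}\Big)^{-r/4}.
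$$

Summing over queries and indices gives

$$
\sum_j\Pr[H_j]\le4qMp\Big(1+\frac{\beta^2n}{4rR^2}\Big)^{-r/4}.
$$

Since $Mp\le\ln(2/\eta)+1$, this is at most $\epsilon/4$ for small $c$.

**Conclusion.** By (10), the risk averaged over $h$ and $\omega$ is at least $\frac12-\eta-\epsilon/4$. By (9) and Markov's inequality, $\mathrm{Opt}_R>\epsilon$ with probability at most $\epsilon/4$. Some $h$ with $\mathrm{Opt}_R\le\epsilon$ therefore has expected risk at least $\frac12-\eta-\epsilon/2\ge\frac12-\epsilon$. ∎

Since $(1+a/r)^r\ge2^{\min\{a,r\}}$ for $a\ge0$, the two parts agree up to an $O(\log n)$ factor in the exponent. Three cases are worth noting.

- If $R=\Omega(\sqrt n)$, polynomially many queries suffice.
- If $R=n^{0.49}$, polynomially many queries cannot guarantee any radius $r\to\infty$.
- If the goal is $r=R/2$, the largest cost is $\exp(\tilde\Theta(n^{1/3}))$, attained near $R=n^{1/3}$.

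## 5. Discussion

On independent binary features, whether a network can be stabilized at the $\sqrt n$ scale is decided by a non-adversarial quantity, namely how much is lost when a fixed small fraction of the features is hidden. The constants in Theorem 2 are far from practical, and we have not optimized their dependence on $\epsilon$. Proposition 1 shows that the dependence on $n/m$ has the right form.

Two computational questions remain. First, our polynomial-query stabilizer for $R=\Omega(\sqrt n)$ uses exhaustive search, and we do not know whether polynomial time is possible. Second, the hard instances in Theorem 3 are threshold networks of depth three whose width is exponential in $n/R^2$. They do not exclude an efficient method that reads the weights of a small network.

Raviv et al. asked for extensions to non-uniform binary inputs, and Theorem 2 provides one for all product distributions with bounded bias. Real features are correlated. Extending (1) to weakly dependent features would require substitutes for inequality (4) and for the Fourier expansion in Lemma 3.

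## References

Bhagoji, A. N., Cullina, D., and Mittal, P. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

Christofides, D., Ellis, D., and Keevash, P. An approximate isoperimetric inequality for $r$-sets. arXiv:1203.3699, 2012.

Cohen, J., Rosenfeld, E., and Kolter, J. Z. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

Diochnos, D., Mahloujifar, S., and Mahmoody, M. Adversarial risk and robustness: General definitions and implications for the uniform distribution. *NeurIPS*, 2018.

Fei, Y. and Ferreira Pinto Jr., R. On the spectral expansion of monotone subsets of the hypercube. arXiv:2505.02685, 2025.

Feige, U., Mansour, Y., and Schapire, R. Learning and inference in the presence of corrupted inputs. *COLT*, 2015.

Ferreira Pinto Jr., R. Directed isoperimetry and monotonicity testing: A dynamical approach. arXiv:2404.17882, 2024.

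Friedgut, E. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.

Goldwasser, S., Kim, M. P., Vaikuntanathan, V., and Zamir, O. Planting undetectable backdoors in machine learning models. *FOCS*, 2022.

Harper, L. H. Optimal numberings and isoperimetric problems on graphs. *J. Combinatorial Theory*, 1966.

Kalai, A. T., Klivans, A., Mansour, Y., and Servedio, R. Agnostically learning halfspaces. *SIAM J. Computing*, 2008.

Keevash, P. and Long, E. Stability for vertex isoperimetry in the cube. arXiv:1807.09618, 2018.

Keller, N. and Klein, O. Biased halfspaces, noise sensitivity, and local Chernoff inequalities. arXiv:1710.07429, 2017.

Lange, J., Linder, E., Raskhodnikova, S., and Vasilyan, A. Local Lipschitz filters for bounded-range functions with applications to arbitrary real-valued functions. arXiv:2308.14716, 2023.

Lange, J., Marcussen, C., and Vasilyan, A. Geometrically constrained learning I: Agnostically learning adversarially robust classifiers. arXiv:2611.27852, 2026.

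Levine, A. and Feizi, S. Robustness certificates for sparse adversarial attacks by randomized ablation. *AAAI*, 2020.

Linial, N., Mansour, Y., and Nisan, N. Constant depth circuits, Fourier transform, and learnability. *J. ACM*, 1993.

McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

Nazarov, F. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Przykucki, M. and Roberts, A. Vertex-isoperimetric stability in the hypercube. arXiv:1808.02572, 2018.

Pydi, M. S. and Jog, V. Adversarial risk via optimal transport and optimal couplings. *ICML*, 2020.

Raviv, N., Kelley, A., Guo, M., and Vorobeychik, Y. Enhancing robustness of neural networks through Fourier stabilization. *ICML*, 2021. arXiv:2106.04435.

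Talagrand, M. How much are increasing sets positively correlated? *Combinatorica*, 1996.

## Appendix A. Omitted Proofs

*Proof of Lemma 5.* Put $u=\beta n/R$, $s=\lfloor n/2-u\rfloor$ and $\ell=n/u=R/\beta$. The assumptions give $R\le\ell\le u\le n/12$. Hoeffding's inequality gives $p\le e^{-2u^2/n}$, which is the first claim.

Every integer $j$ with $|j-s|\le\ell$ satisfies $n/4\le n/2-3u\le j\le n/2$. For such $j$,

$$
1\le\binom nj\Big/\binom n{j-1}=1+\frac{n-2j+1}{j}\le1+\frac{28}{\ell}.
$$

The binomial coefficients in this window are thus within a factor $e^{56}$ of one another. The ball contains at least $\ell$ layers of the window. The *shell* of points whose distance from the center lies in $(s-R,s+R]$ consists of $2R$ layers of the window. So the shell has measure at most $2e^{56}\beta p$.

A point that lies in some ball and in no shell is $R$-safe. This fails with probability at most

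$$
(1-p)^M+2e^{56}\beta Mp\le\eta/2+2e^{56}\beta\big(\ln(2/\eta)+1\big),
$$

which is at most $\eta$ for small $\beta$. ∎

*Proof of Lemma 6.* Let $s$ be the radius, and let $I(k)$ be the probability in question. We first check that $I$ is nonincreasing. Suppose $x_i=z_i$, and let $z'$ be $z$ with bit $i$ flipped. Pair up the centers that differ only in bit $i$. For a given pair, let $a$ and $b$ be the distances to $x$ and $z$ outside coordinate $i$. The number of balls in the pair containing $x,z$, minus the number containing $x,z'$, is

$$
\big(\mathbf 1[a\le s]-\mathbf 1[a+1\le s]\big)\big(\mathbf 1[b\le s]-\mathbf 1[b+1\le s]\big)\ge0 .
$$

Now let $\delta=k/(2n)$, and let $N$ be binomial with parameters $n$ and $\delta$. Markov's inequality gives $\Pr[N\le k]\ge1/2$. By translation invariance and small-set expansion,

$$
\tfrac12I(k)\le\mathbb E\,I(N)\le p^{1/(1-\delta)}\le p^{1+\delta}.\qquad∎
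$$

*Proof of Proposition 1.* Let $\eta=\epsilon/8$ and $R=\lceil\sqrt{\delta n\ln(1/\eta)}\rceil$. Write $x=(x^1,x^2)$, where $x^1$ has $\lfloor n/2\rfloor$ bits. For small $\delta$ and large $n$, Lemma 5 applies to $x^1$. Fix $M$ balls for which $x^1$ is $R$-safe with probability at least $1-\eta$. Their measure satisfies $p\le e^{-c'/\delta}$, where $c'>0$ depends only on $\epsilon$. By the central limit theorem, $p$ is bounded away from zero as $n\to\infty$, so $M$ is bounded.

Choose $M$ disjoint blocks in $x^2$, all of the same odd size $b$, with $n/(3M)\le b\le n/(2M)$. Let $h(x)$ be the majority of block $j$ if $x^1$ has address $j$. Let $h(x)=1$ if $x^1$ has no address.

*Deletion risk.* Let $|J|\le\delta n$, and let $J_1,J_2$ be its parts in $x^1,x^2$. For each fixed $x^2$, the function $h(\cdot,x^2)$ has risk at most $\eta$ at radius $R$ as a classifier for its own labels. Theorem 2B and (3), averaged over $x^2$, give

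$$
\mathrm{Inf}_{J_1}(h)\le4\big(\eta+e^{-2R^2/(\delta n)}\big)\le8\eta=\epsilon .
$$

For each fixed $x^1$ with an address, apply (8) and Peres's theorem to the selected majority. Every address has probability at most $p$, so for every $d\ge1$,

$$
\mathrm{Inf}_{J_2}(h)\le\frac C{\sqrt d}+\frac{d\,p\,\delta n}b\le\frac C{\sqrt d}+3d\delta\big(\ln(2/\eta)+1\big).
$$

This is at most $\epsilon$ if $d$ is large and then $\delta$ is small, both in terms of $\epsilon$. Subadditivity and (3) give $\mathrm{Del}_{\delta n}\le\epsilon$.

*Adversarial risk.* Condition on any $x^1$ that has an address, and let the attacker change only $x^2$. The conditional task has $\mathrm{Del}_b=1/2$. For $r_0=\lceil\sqrt{b\ln(1/\eta)}\rceil$, Theorem 2B therefore gives

$$
\mathrm{Opt}_{r_0}\ge(1-\eta)\big(\tfrac12-\eta\big)\ge\tfrac12-\epsilon .
$$

Finally, $b\le pn\le e^{-c'/\delta}n$. Hence $r_0\le e^{-c/\delta}\sqrt n$ when $c$ is small, $\delta\le c$ and $n$ is large. ∎

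*Proof of Theorem 3, part A.* We give two stabilizers and use whichever makes fewer queries.

*Using $n^{O(r)}$ queries.* Local computation was applied to corrupted inputs by Feige et al. (2015). We use Theorem 3.1 of Lange et al. (2023), which states the following. Given queries to $f:\{\pm1\}^n\to[0,k]$, one can evaluate a function $G_\omega$ with $n^{O(k)}$ queries per point. With probability at least $1-2^{-n}$, this function is $1$-Lipschitz and differs from $f$ on at most twice as many points as the best $1$-Lipschitz function does.

Apply this to $f=(2r+1)(1+h)/2$. If $A_\pm$ are the cores of an optimal classifier at radius $r$, then $\min\{\operatorname{dist}(\cdot,A_-),2r+1\}$ is $1$-Lipschitz and differs from $f$ with probability at most $\mathrm{Opt}_r$. When $G_\omega$ is $1$-Lipschitz, the classifier $\operatorname{sign}(G_\omega-r-\frac12)$ is robustly correct wherever $G_\omega=f$. Its expected risk is thus at most $2\,\mathrm{Opt}_r+2^{-n}\le2\,\mathrm{Opt}_R+\epsilon$.

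*Using $n^{O(n/(\epsilon R)^2)}$ queries.* This stabilizer rests on the low-degree algorithm of Linial et al. (1993). For a classifier $g$ and a label $y$, define

$$
u^g_y(x)=\min\Big\{1,\ \frac{\big(\operatorname{dist}(x,g^{-1}(-y))-r\big)_+}{R-r}\Big\},\qquad U(g)=\mathbb E\,u^g_{h(x)}(x).
$$

Then $1-\mathrm{Risk}_R(g)\le U(g)\le1-\mathrm{Risk}_r(g)$. With $w_g=(u^g_+-u^g_-)/2$, we can write

$$
U(g)=\tfrac12\,\mathbb E\big[u_+^g+u_-^g\big]+\langle h,w_g\rangle .
$$

The function $w_g$ is bounded by $1$ and is $(2/R)$-Lipschitz, so its influences sum to at most $n/R^2$. For $d=\lceil16n/(\epsilon R)^2\rceil$, it follows that $W^{>d}(w_g)\le\epsilon^2/16$.

Estimate the coefficients of $h^{\le d}$ by empirical averages over $\lceil16(n+1)^d/\epsilon^2\rceil$ uniform queries. The resulting polynomial $\tilde h$ satisfies $\mathbb E\|\tilde h-h^{\le d}\|_2\le\epsilon/4$. Therefore

$$
\mathbb E\max_g\big|\langle h-\tilde h,w_g\rangle\big|\le\epsilon/2 .
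$$

Output the classifier that maximizes the formula for $U(g)$ with $\tilde h$ in place of $h$. Its expected value of $U$ is at least $\max_gU(g)-\epsilon$. Its expected risk at radius $r$ is therefore at most $\mathrm{Opt}_R+\epsilon$. ∎
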